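\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Localization of many sources with unknown emission times in an
arbitrary smooth two-dimensional medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ sources which start emitting at unknown moments from unknown
points of a known two-dimensional medium, described by an arbitrary complete
$C^\infty$ Riemannian metric. Each of $K$ detectors registers the first-arrival
times of the signals without labels. We prove that almost every array of
$K>C\log_2(2m)$ detectors identifies all configurations of at most $m$ sources,
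where $C$ is an absolute constant. The logarithmic term in the underlying
stability inequality has the exact order in every medium. If sources may share
a position, identifiability itself always requires at least
$(1-o(1))\ln m/\ln\ln m$ detectors. For Poisson observations of a known number
of identical signals on the plane, these arrays give Bayesian estimators with
optimal rates at every configuration of distinct sources, for smooth, cusp-type
and change-point fronts (one borderline exponent excepted). In a medium of
dimension $r\geq3$, $O((\log m)^{r+1})$ detectors suffice.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 53C22, 05C35.

\noindent{\sl Key words}: \textsl{source localization, identifiability,
unlabeled arrival times, Poisson process, locally decodable codes.}

\section{Introduction}

Let $m$ radioactive sources be placed at unknown points and switched on at
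unknown moments, and let $K$ detectors record the sums of the signals reaching
them. A detector sees when a new signal arrives, but not which source sent it.
Two different configurations of sources may therefore produce the same records.
The array is installed before the sources appear, so it has to exclude this for
all configurations at once. How many detectors does this take?

For one Poisson source on the homogeneous plane, the estimation theory was
developed in \cite{CK,CDK,FKT}, and in \cite{CDFK1} for an unknown moment of
emission. Chernoyarov, Dachian, Farinetto and Kutoyants \cite{CDFK2} treated two
sources with a known moment of emission. They showed that an array identifies
all pairs of sources exactly when it is not contained in two orthogonal lines,
and they asked for conditions of identifiability when the moments of emission
are unknown.

For $m$ sources on the homogeneous plane with a known moment of emission, Jin
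and Zhou \cite{JZ} proved that any $2m+1$ detectors in general position suffice,
and that some arrays of $2m$ do not. Boutin and Kemper \cite{BK} studied the
matching of signals with unknown moments of emission in a homogeneous medium.
For analytic models, dimension counts give a number of measurements linear in
the number of parameters, see, e.g., \cite{APSS}. Much better bounds are known
for linear projections: Matou\v sek, P\v r\'\i v\v etiv\'y and \v Skovro\v n
\cite{MPS} showed that $O(\log m\log\log m)$ generic projections determine any
$m$ points of the plane, and Lester and S\o rensen \cite{LS}, using lemmas of
Hair and Sahai, extended this to all dimensions. These proofs depend on the
linearity of the measurements. Unlabeled arrival times in Riemannian media were
considered by de Hoop, Ilmavirta, Lassas and Saksala \cite{HILS}, who recover
the medium from observations on its whole boundary.

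We show that $O(\log m)$ detectors suffice in \emph{every} smooth complete
two-dimensional medium, with unknown moments of emission and with a constant
which does not depend on the medium (Theorem~\ref{T1}). The travel times need
not be algebraic or analytic, rays may focus, and cut loci are allowed. Nothing
is assumed about separation or genericity of the sources. We know of no earlier
sublinear bound for general media. Theorem~\ref{T2} gives the consequences for
Poisson observations, Theorem~\ref{T3} gives lower bounds, and Theorem~\ref{T4}
gives a polylogarithmic bound in higher dimensions.

As in \cite{MPS}, we record coincidences of arrival times in a graph whose edges
are colored by the detectors. By Sard's theorem, an infinitesimal motion of any
one detector can be compensated by a motion of the sources. The resulting linear
structure is a two-query locally decodable code whose symbols are real vectors.
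For scalar symbols, exponential lower bounds on the length of such codes are due
to Goldreich, Karloff, Schulman and Trevisan \cite{GKST} and, over arbitrary
fields, to Dvir and Shpilka \cite{DS}. Those results do not apply to real vector
symbols. The main new step, Lemma~\ref{L2}, is an exponential bound which
applies when the decoding functionals lie on a conic, with bounded multiplicity.
In our problem the conic is supplied by the eikonal equation.

\section{Main results}

\subsection{Model of observations}

The \emph{medium} is a connected complete $C^\infty$ Riemannian manifold $M$
without boundary. Its dimension is two, except in Section~\ref{Shigh}. The
travel time between two points is their Riemannian distance $\rho$. The basic
example is the plane with a smooth, positive and bounded rate of propagation
$\nu(x)$, that is, with the metric $\nu(x)^{-2}\,\mathrm{d}x^2$.

The detectors $D_1,\ldots,D_K$ are placed in a set $\Sigma\subset M$, and the
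sources in a set $\Omega\subset M$. We assume that one of the following holds.

\medskip\noindent\textit{Conditions $\mathscr G$.}
\begin{description}
\item[$\mathscr G_1$.] \textit{$\Sigma=\Omega=M$.}
\item[$\mathscr G_2$.] \textit{$\Sigma$ is an embedded $C^\infty$ curve with a
unit normal field $\mathbf n$, disjoint from $\Omega$. Every shortest geodesic
from a point of $\Omega$ to a point of $\Sigma$ arrives with a velocity $\eta$
such that $\langle\eta,\mathbf n\rangle>0$.}
\end{description}
The second condition describes detectors on a fence with the sources on one
side. ``Almost every array'' refers to the product measure on $\Sigma^K$ built
from area in the first case and from arc length in the second.

A \emph{source} is a pair $s=(S,\tau)\in\Omega\times\RR$, consisting of a
position and a moment of emission. Two different sources may have the same
position. The signal of $s$ reaches the $k$-th detector at the time
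\[
t_k(s)=\tau+\rho(S,D_k).
\]
A \emph{configuration} is a finite sum $\mu=\sum_s c_s\delta_s$ with real
weights. We put $\|\mu\|=\sum_s|c_s|$. The \emph{record} of the $k$-th detector
is the measure
\[
R_k\mu=\sum_s c_s\,\delta_{t_k(s)}
\]
on the time axis, and $\|R_k\mu\|$ is its total variation. For a finite set $P$
of sources, the \emph{number of coincidences} is
\[
\CC(P)=\sum_{k=1}^K\bigl(|P|-|t_k(P)|\bigr).
\]

\subsection{Number of detectors}

\begin{theorem}\label{T1}
Put $C_0=12000$. Let $M$ be any two-dimensional medium, let $\mathscr G_1$ or
$\mathscr G_2$ hold, and let $K\geq1$. Then almost every array of $K$ detectors
has the following properties, for all $N$ and $m$ simultaneously.
\begin{enumerate}
\item[(a)] Every set $P$ of $N$ sources satisfies $\CC(P)\leq C_0N\log_2N$.
\item[(b)] Every configuration $\mu$ with at most $N$ sources satisfies
\begin{equation}\label{stab}
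\sum_{k=1}^K\|R_k\mu\|\geq(K-2C_0\log_2N)\,\|\mu\|.
\end{equation}
\item[(c)] If $K>2C_0\log_2(2m)$, then two configurations of at most $m$ sources
with the same $K$ records are equal.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{Sid}. We have not tried to optimize $C_0$.

\subsection{Bayesian estimators}

Let now $M$ be the plane with any complete smooth metric, and let the number $m$
of sources be known. The unknown parameter is
$\vartheta=(s_1,\ldots,s_m)\in\Theta\subset\RR^{3m}$. The detectors observe
independent Poisson processes on $[0,T]$ with intensities
\[
\lambda_{k,n}(\vartheta,t)=nA_k(t)\,G_k(\vartheta,t)+n\lambda_0,
\qquad
G_k(\vartheta,t)=\sum_{i=1}^m\psi\bigl(t-t_k(s_i)\bigr),
\]
where $\lambda_0>0$ and $n\to\infty$. The front is that of \cite{CDFK2}:
$\psi(t)=0$ for $t\leq0$, and $\psi(t)=\min(t/\delta,1)^\kappa$ for $t>0$, with
$\delta>0$. It is of change-point type for $\kappa=0$, of cusp type for
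$0<\kappa<\frac12$, and smooth for $\kappa>\frac12$. All sources send the same
signal, so its shape does not help to label the arrivals.

\medskip\noindent\textit{Conditions $\mathscr B$.}
\begin{description}
\item[$\mathscr B_1$.] \textit{The set $\Theta$ is open and bounded. At every
point of $\overline\Theta$ the $m$ sources are different, their positions lie in
$\Omega\setminus\{D_1,\ldots,D_K\}$, and all arrival times lie in $(0,T)$. No
two points of $\overline\Theta$ differ only by the numbering of the sources.}
\item[$\mathscr B_2$.] \textit{The known functions $A_k$ are continuous and
positive on $[0,T]$. The prior density is continuous and positive on
$\overline\Theta$. The exponent satisfies $\kappa\geq0$ and
$\kappa\neq\frac12$.}
\end{description}

Denote by $\tilde\vartheta_n$ the posterior mean, and put
\[
\alpha=\min(2\kappa+1,2),\qquad \varphi_n=n^{-1/\alpha}.
\]

\begin{theorem}\label{T2}
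Let $\mathscr G_1$ or $\mathscr G_2$ hold and let $K>2C_0\log_2(2m)$. For almost
every array, every model satisfying the conditions $\mathscr B$ and every
$\vartheta_0\in\Theta$, the sequence
$\varphi_n^{-1}(\tilde\vartheta_n-\vartheta_0)$ is bounded in
$\Pb_{\vartheta_0}$-probability. The rate is optimal: there is $c>0$ such that
any estimators $\bar\vartheta_n$ satisfy
\[
\liminf_{n\to\infty}\ \sup_{|\vartheta-\vartheta_0|\leq2c\varphi_n}
\Pb_\vartheta\bigl(|\bar\vartheta_n-\vartheta|\geq c\varphi_n\bigr)\geq\tfrac14 .
\]
\end{theorem}

Neither identifiability nor nondegeneracy of the Fisher information is assumed
here, and several signals may reach a detector at the same time.

\begin{proof}
We take an array for which Theorem~\ref{T1} and Lemma~\ref{L4} below hold. Put
\[
H(\vartheta,\vartheta')=\sum_{k=1}^K\int_0^T
\bigl[G_k(\vartheta,t)-G_k(\vartheta',t)\bigr]^2\,\mathrm dt .
\]
The positive constants $c,C$ may depend on the model and on $\vartheta_0$.

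\begin{lemma}\label{L1}
For $\vartheta,\vartheta'\in\overline\Theta$ we have
$H(\vartheta,\vartheta')\leq C|\vartheta-\vartheta'|^\alpha$ and
$H(\vartheta,\vartheta_0)\geq c|\vartheta-\vartheta_0|^\alpha$.
\end{lemma}

\begin{proof}
The arrival times are Lipschitz on $\overline\Theta$, so the upper bound follows
from $\int[\psi(t+h)-\psi(t)]^2\,\mathrm dt\leq Ch^\alpha$ for $h>0$. For
$\kappa>\frac12$ this holds because $\psi'\in L^2$. For $\kappa<\frac12$ the
difference vanishes for $t<-h$, is at most $Ch^\kappa$ for $|t|\leq h$, and is
at most $Cht^{\kappa-1}$ for $t>h$, which gives the same estimate.

For the lower bound we use an elementary fact. Let $g$ vanish on the negative
half-line and be positive just to the right of zero. Then distinct translates
$g(\cdot-a)$ are linearly independent on any open interval containing the points
$a$, as one sees by looking at the smallest $a$ with a nonzero coefficient.
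Taking $g=\psi$, we find that $H(\vartheta,\vartheta_0)=0$ implies equality of
all records. By Theorem~\ref{T1}(c) and $\mathscr B_1$, this gives
$\vartheta=\vartheta_0$.

Suppose that the lower bound fails. By compactness there are then
$\vartheta^j=\vartheta_0+\varepsilon_ju+o(\varepsilon_j)$, with
$\varepsilon_j\downarrow0$ and $|u|=1$, such that
$H(\vartheta^j,\vartheta_0)=o(\varepsilon_j^\alpha)$. Write
$u_i=(\dot S_i,\dot\tau_i)$ for the components of $u$, and $a_{ik}$ for the
arrival times at $\vartheta_0$. By the first variation formula for distance
functions \cite[Section~4.5]{BBI}, the arrival times at $\vartheta^j$ are
$a_{ik}+\varepsilon_jb_{ik}+o(\varepsilon_j)$, where
\[
b_{ik}=\dot\tau_i-\langle\xi_{ik},\dot S_i\rangle .
\]
Here $\xi_{ik}$ maximizes $\langle\xi,\dot S_i\rangle$ among the initial unit
velocities $\xi$ of shortest geodesics from the $i$-th source to $D_k$. By
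Lemma~\ref{L4}, any five detectors give at least three different vectors
$\xi_{ik}$. Three points of the unit circle are not collinear. Hence
\begin{equation}\label{five}
b_{ik}=0\ \text{ for five values of }k\quad\Longrightarrow\quad u_i=0 .
\end{equation}

\emph{Cusp and change-point fronts.} Fix $k$ and one of the arrival times $a$ at
this detector. Since $\psi$ is locally Lipschitz away from zero, for almost
every $v$ we have
\[
\varepsilon_j^{-\kappa}
\bigl[G_k(\vartheta^j,a+\varepsilon_jv)-G_k(\vartheta_0,a+\varepsilon_jv)\bigr]
\longrightarrow
\delta^{-\kappa}\sum_{i:\,a_{ik}=a}\bigl[(v-b_{ik})_+^\kappa-v_+^\kappa\bigr],
\]
where $v_+^0$ is the indicator of $v>0$. By Fatou's lemma the limit vanishes
almost everywhere. Independence of translates gives $b_{ik}=0$ for all $i$ in
the sum. So all $b_{ik}$ vanish, and \eqref{five} contradicts $|u|=1$.

\emph{Smooth fronts.} Now
$\varepsilon_j^{-1}[G_k(\vartheta^j,t)-G_k(\vartheta_0,t)]$ tends to
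$-\sum_ib_{ik}\psi'(t-a_{ik})$ for almost every $t$. The same reasoning gives
\begin{equation}\label{sums}
\sum_{i:\,a_{ik}=a}b_{ik}=0\qquad\text{for all }k\text{ and }a .
\end{equation}
Let $P$ be the set of those sources of $\vartheta_0$ for which $u_i\neq0$. Only
they contribute to \eqref{sums}. There are at most $2\CC(P)$ pairs $(s,k)$ such
that $s\in P$ shares its arrival time at $D_k$ with another member of $P$. By
Theorem~\ref{T1}(a), some member of $P$ has no such partner at
$K-2C_0\log_2m\geq5$ or more detectors. For these detectors \eqref{sums} gives
$b_{ik}=0$, which contradicts \eqref{five}.
\end{proof}

The rest follows the method of Ibragimov and Khasminskii \cite{IH}. Let $Z_n(u)$
be the likelihood ratio of $\vartheta_0+\varphi_nu$ to $\vartheta_0$, defined on
$U_n=\varphi_n^{-1}(\Theta-\vartheta_0)$. The Hellinger affinity of two Poisson
laws with intensities $\lambda,\lambda'$ equals
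$\exp\{-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2\}$ (see \cite{Kut}). In our
model the sum of these integrals over the detectors lies between $cnH$ and
$CnH$. Lemma~\ref{L1} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{Z}
\Ex_{\vartheta_0}Z_n(u)^{1/2}\leq e^{-c|u|^\alpha},\qquad
\Ex_{\vartheta_0}|Z_n(u)-Z_n(u')|\leq C|u-u'|^{\alpha/2}.
\end{equation}

Let $Q$ be a unit cube at distance $R$ from the origin. Divide it into cubes of
side $h$, and on each of them compare $Z_n$ with its value at one point of
$U_n$. By \eqref{Z},
\[
\Ex_{\vartheta_0}\Bigl(\int_{Q\cap U_n}Z_n(u)\,\mathrm du\Bigr)^{1/2}
\leq h^{-3m/2}e^{-cR^\alpha}+Ch^{\alpha/4}.
\]
For $1/h=\lceil e^{cR^\alpha/(3m)}\rceil$ the right side is at most
$Ce^{-c'R^\alpha}$ with $c'>0$. Summing over a tiling by unit cubes, we obtain
\[
\sup_n\Ex_{\vartheta_0}\Bigl(\int_{U_n}|u|\,Z_n(u)\,\mathrm du\Bigr)^{1/2}<\infty .
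\]
Also by \eqref{Z}, for large $n$ the average of $Z_n$ over the ball
$|u|\leq\varepsilon$ is at least $\frac12$ with probability at least
$1-C\varepsilon^{\alpha/2}$. Since
\[
\varphi_n^{-1}|\tilde\vartheta_n-\vartheta_0|\leq
C\,\frac{\int_{U_n}|u|Z_n(u)\,\mathrm du}{\int_{U_n}Z_n(u)\,\mathrm du},
\]
the first assertion follows. Finally, if $|u|=2c$ is small enough, the laws
corresponding to $\vartheta_0$ and $\vartheta_0+\varphi_nu$ are at total
variation distance at most $\frac12$. The two error probabilities then add up to
at least $\frac12$, which proves the second assertion.
\end{proof}

\section{On identifiability}\label{Sid}

\subsection{Flexible graphs}

We begin with a problem of linear algebra. Consider a finite graph without
loops, possibly with multiple edges. Its edges are colored so that the edges at
any one vertex have different colors. A \emph{half-edge} is a pair $(e,p)$,
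where $p$ is an end of the edge $e$. Each vertex $p$ carries a
finite-dimensional real vector space $W_p$, and each half-edge carries a
covector $a_{e,p}\in W_p^*$.

\begin{definition}
Such a graph is \emph{flexible} if for every color $k$ there are vectors
$u_p^k\in W_p$ such that, for each edge $e$ with ends $p$ and $q$,
\[
a_{e,p}(u_p^k)\neq a_{e,q}(u_q^k)
\quad\Longleftrightarrow\quad e\text{ has color }k .
\]
\end{definition}

Subgraphs of a flexible graph are flexible. We call a real function on the
half-edges \emph{continuous} on an edge if it takes the same value on its two
halves. A homogeneous polynomial is called a \emph{form}. A function $f$ on the
half-edges has \emph{degree $d$} if for each vertex $p$ there is a form $\Phi_p$
of degree $d$ on $W_p^*$ with $f(e,p)=\Phi_p(a_{e,p})$.

Suppose that the colors have been divided into disjoint groups. We identify a
group with the set of edges of its colors. For a group $g$ put
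\[
X_g(e,p)=\sum_{k\in g}a_{e,p}(u_p^k).
\]
This function has degree one. It is continuous on every edge outside $g$ and on
no edge of $g$. For a linear space $V$ of functions, let $\rk_gV$ be the
dimension of its restriction to the half-edges of $g$. If all functions in $V$
are continuous on the different groups $g_1,\ldots,g_j$, then
\begin{equation}\label{growth}
\dim\bigl(X_{g_1}V+\cdots+X_{g_j}V\bigr)\geq\rk_{g_1}V+\cdots+\rk_{g_j}V .
\end{equation}
Indeed, the jump of $\sum_lX_{g_l}f_l$ across an edge $e\in g_i$ equals $f_i(e)$
times the nonzero jump of $X_{g_i}$. Thus the map taking a function to its jumps
on $g_1\cup\cdots\cup g_j$ sends the space on the left onto a space whose
dimension is the right side of \eqref{growth}.

\begin{lemma}\label{L2}
Let a flexible graph have $N\geq2$ vertices and the following property.
\begin{description}
\item[$(*)$] For every vertex $p$ and every $d\geq0$, a form of degree $d$ which
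vanishes at $a_{e,p}$ for more than $4d$ edges $e$ vanishes at $a_{e,p}$ for all
edges $e$ at $p$.
\end{description}
Then the graph has at most $2800\,N\log_2N$ edges.
\end{lemma}

The idea is to build a space of functions of exponentially large dimension.
While its restrictions to the groups are large, \eqref{growth} makes it grow.
When a restriction is small, we pass to its kernel at little cost. By $(*)$, the
second event cannot occur much more often than the first.

\begin{proof}
Put $L=\lceil\log_2N\rceil\leq2\log_2N$, and suppose that there are at least
$1400LN$ edges. Deleting vertices of degree less than $1400L$ one at a time
leaves a nonempty subgraph with all degrees at least $1400L$. It inherits $(*)$,
and we work in this subgraph.

Assign the colors independently and uniformly to $200L$ groups. The probability
that at least $L$ groups are absent at a given vertex is at most
\[
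\binom{200L}{L}\Bigl(1-\frac1{200}\Bigr)^{1400L}
\leq(200e)^Le^{-7L}<2^{-L}\leq\frac1N .
\]
So we can fix an assignment in which fewer than $L$ groups are absent at each
vertex.

We now construct successively spaces $V$ of functions on the half-edges,
together with two counters $d$ and $t$. Some groups are marked as \emph{used},
and the following properties are maintained:
\begin{enumerate}
\item[(i)] all functions in $V$ have degree $d$ and are continuous on all unused
groups;
\item[(ii)] exactly $180d+t$ groups are used, and on $t$ of them all functions
in $V$ vanish;
\item[(iii)] $\dim V\geq30^d(5/6)^t$.
\end{enumerate}
Initially $V$ consists of the constants, $d=t=0$, and no group is used.

These properties imply
\begin{equation}\label{budget}
t<4d+L .
\end{equation}
Indeed, by (iii) some $f\in V$ is nonzero on a half-edge at some vertex $p$.
More than $t-L$ of the $t$ groups in (ii) are present at $p$, and each of them
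gives a zero of $f$ there. By $(*)$ there are at most $4d$ such zeros.

As long as $d<L$, at least $180$ groups are unused, by (ii) and \eqref{budget}.
We then make one of the following two steps.

\emph{Restriction.} If some unused group $g$ has $\rk_gV\leq\frac16\dim V$,
replace $V$ by the subspace of functions vanishing on $g$. Mark $g$ as used and
increase $t$ by one. At least $5/6$ of the dimension is retained.

\emph{Multiplication.} Otherwise take any $180$ unused groups
$g_1,\ldots,g_{180}$ and replace $V$ by $\sum_iX_{g_i}V$. Mark these groups as
used and increase $d$ by one. By \eqref{growth}, the dimension is multiplied by
at least $180/6=30$. The new functions are continuous on the remaining unused
groups, and they vanish wherever all the old ones did.

Both steps preserve (i)--(iii). By \eqref{budget} the process reaches $d=L$,
with $t<5L$. At that point
\[
\dim V\geq\bigl(30\,(5/6)^5\bigr)^L>12^L .
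\]
But by $(*)$ a function of degree $L$ is determined by $4L+1$ of its values at
each vertex. Hence $\dim V\leq N(4L+1)\leq2^L5^L=10^L$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

The equations expressing coincidences are heavily overdetermined, and their
solutions need not form a manifold. The following form of Sard's theorem
requires no such regularity.

\begin{lemma}\label{L3}
Let $\mathcal X,\mathcal Y$ be second countable $C^\infty$ manifolds, and let
$F\colon\mathcal X\to\RR^l$ and $\pi\colon\mathcal X\to\mathcal Y$ be $C^\infty$
maps. For almost every $y\in\mathcal Y$, every $z$ with $F(z)=0$ and $\pi(z)=y$
satisfies $\mathrm d\pi_z(\ker\mathrm dF_z)=T_y\mathcal Y$.
\end{lemma}

\begin{proof}
For $I\subset\{1,\ldots,l\}$, let $\mathcal X_I$ be the set where the functions
$F_i$, $i\in I$, vanish and have independent differentials. It is a submanifold.
By Sard's theorem, almost every $y$ is a regular value of the restriction of
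$\pi$ to each $\mathcal X_I$. Given $z$, choose $I$ so that the $\mathrm dF_i$,
$i\in I$, form a basis of the span of all $\mathrm dF_i$ at $z$. Then
$z\in\mathcal X_I$ and $T_z\mathcal X_I=\ker\mathrm dF_z$.
\end{proof}

By using countably many charts, we can apply the lemma also to equations whose
two sides are points of $M$. We apply it with $\mathcal Y=\Sigma^K$ to systems
made of the following two kinds of equations. A dot denotes a component of a
tangent vector solving the linearized system. The standard facts about geodesics
which we use can be found in \cite{dC}.

\emph{Two rays.} For two sources $(S_p,\tau_p)$, $(S_q,\tau_q)$ and a detector
$D_k$, introduce nonzero vectors $w_p\in T_{S_p}M$, $w_q\in T_{S_q}M$ and the
equations
\begin{equation}\label{E1}
\exp_{S_p}w_p=\exp_{S_q}w_q=D_k,\qquad \tau_p+|w_p|=\tau_q+|w_q| .
\end{equation}
Let $\xi_p,\xi_q$ be the initial and $\eta_p,\eta_q$ the final unit velocities
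of the two geodesics. By the first variation formula for length, the derivative
of $|w_p|$ is $\langle\eta_p,\dot D_k\rangle-\langle\xi_p,\dot S_p\rangle$. This
is valid also when the endpoints are conjugate. So the linearization of
\eqref{E1} implies
\begin{equation}\label{lin1}
\bigl(\dot\tau_p-\langle\xi_p,\dot S_p\rangle\bigr)
-\bigl(\dot\tau_q-\langle\xi_q,\dot S_q\rangle\bigr)
=\langle\eta_q-\eta_p,\dot D_k\rangle .
\end{equation}

\emph{One ray.} Introduce a nonzero $w\in T_{S_p}M$, a number $\sigma\in(0,1)$
and the equations
\begin{equation}\label{E2}
\exp_{S_p}(\sigma w)=S_q,\qquad \exp_{S_p}w=D_k .
\end{equation}
Consider a solution for which $\gamma(v)=\exp_{S_p}(vw)$, $0\leq v\leq1$, is a
shortest geodesic. A solution of the linearized equations gives a normal Jacobi
field along $\gamma$ with the values $\dot S_p^\perp$, $\dot S_q^\perp$,
$\dot D_k^\perp$ at $0$, $\sigma$, $1$. Here $\perp$ denotes the component
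normal to $\gamma$. An interior point of a shortest geodesic is not conjugate to
its initial point, so the first two values determine the field. Hence
\begin{equation}\label{lin2}
B_p\dot S_p^\perp-B_q\dot S_q^\perp=\dot D_k^\perp ,
\end{equation}
where the linear maps $B_p,B_q$ depend only on $\gamma$ and $\sigma$.

\begin{lemma}\label{L4}
For almost every array the detectors are distinct, and for every $S\in\Omega$ at
most two detectors different from $S$ are reached from $S$ by shortest geodesics
with the same initial direction.
\end{lemma}

\begin{proof}
The first assertion is clear. Suppose that $D_i,D_j,D_k$ lie in this order on a
shortest geodesic starting at $S$. They give a solution of \eqref{E2} with
$D_i,D_j$ in place of $S_p,S_q$. Under either condition $\mathscr G$, there is a
vector $\dot D_k$ tangent to $\Sigma$ with $\dot D_k^\perp\neq0$. For almost
every array, Lemma~\ref{L3} provides a solution of the linearized equations with
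this $\dot D_k$ and with $\dot D_i=\dot D_j=0$. This contradicts \eqref{lin2}.
\end{proof}

There are only countably many finite systems of equations of the kinds
\eqref{E1} and \eqref{E2}. In such a system the detectors range over $\Sigma$,
the sources range over $M\times\RR$, and each copy of \eqref{E1} or \eqref{E2}
has its own auxiliary variables. Fix an array for which Lemma~\ref{L4} holds and
the conclusion of Lemma~\ref{L3} holds for all these systems. Almost every array
is of this kind.

\begin{proof}[Proof of Theorem~\ref{T1}]
(a) We may assume $N\geq2$. For each $k$, divide $P$ into classes with the same
arrival time at $D_k$. In a class of size $j$ choose
$\lfloor j/2\rfloor\geq(j-1)/2$ disjoint pairs, and join each pair by an edge of
color $k$. This gives a graph on $P$ with at least $\CC(P)/2$ edges, and the
edges at each vertex have different colors. Delete every edge of color $k$ which
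has an end located at $D_k$. Over all $k$, at most $N$ edges are lost.

For each remaining half-edge $(e,p)$ of color $k$, choose a shortest geodesic
from $S_p$ to $D_k$. Let $\xi_{e,p}$ and $\eta_{e,p}$ be its initial and final
unit velocities. There are two types of edges $e$ with ends $p,q$.

An edge is of \emph{type I} if $\eta_{e,p}\neq\eta_{e,q}$. We attach to it the
equations \eqref{E1} and put
\[
a_{e,p}(\dot S,\dot\tau)=\dot\tau-\langle\xi_{e,p},\dot S\rangle ,
\]
and similarly for $q$. We also put
$b_e=\langle\eta_{e,q}-\eta_{e,p},\cdot\,\rangle$.

An edge is of \emph{type II} if $\eta_{e,p}=\eta_{e,q}$. Then one geodesic is a
final part of the other. Their lengths differ, since otherwise the two sources
would have the same position and the same moment of emission. Naming the ends so
that $p$ is the farther one, we attach to $e$ the equations \eqref{E2}. Choose a
unit vector $\zeta$ normal to $\eta_{e,p}$ at $D_k$, and put
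\[
a_{e,p}(\dot S)=\langle\zeta,B_p\dot S^\perp\rangle,\qquad
a_{e,q}(\dot S)=\langle\zeta,B_q\dot S^\perp\rangle,\qquad
b_e=\langle\zeta,\cdot\,\rangle .
\]

In both cases $b_e$ is nonzero on $T_{D_k}\Sigma$. This is clear under
$\mathscr G_1$. Under $\mathscr G_2$ the rays are transversal to $\Sigma$, and
two different unit vectors with positive normal components have different
tangential components.

Fix a color $k$. Choose $\dot D_k\in T_{D_k}\Sigma$ outside the kernels of the
finitely many $b_e$ of this color, and put $\dot D_j=0$ for $j\neq k$. By the
choice of the array, the linearization of the whole system has a solution with
these $\dot D_j$. Denote by $u_p^k$ its component at the source $p$. By
\eqref{lin1} and \eqref{lin2}, every edge $e$ of color $j$ satisfies
\[
a_{e,p}(u_p^k)-a_{e,q}(u_q^k)=b_e(\dot D_j),
\]
and the right side is nonzero exactly when $j=k$. So the edges of type I form a
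flexible graph with $W_p=T_{S_p}M\times\RR$, and those of type II form a
flexible graph with $W_p=T_{S_p}M$.

It remains to check $(*)$. For type I, a form of degree $d$ evaluated at
$a_{e,p}$ is a trigonometric polynomial of degree at most $d$ in the angle of
the unit vector $\xi_{e,p}$. Unless it vanishes identically, it has at most $2d$
zeros. By Lemma~\ref{L4} each direction occurs for at most two edges, so $(*)$
holds.

For type II we first delete the edges having a zero covector. If $a_{e,q}=0$ and
$p$ is the other end of $e$, then $a_{e,p}(u_p^k)\neq0$ exactly when $k$ is the
color of $e$. The covectors of such edges at a fixed $p$ are therefore linearly
independent, so at most $2N$ edges are deleted. Each remaining $a_{e,p}$ is a
nonzero covector on a plane and annihilates $\xi_{e,p}$. It thus determines
$\xi_{e,p}$ up to sign, and by Lemma~\ref{L4} at most four covectors at $p$ are
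proportional to a given one. A nonzero form of degree $d$ in two variables
vanishes on at most $d$ lines. Hence $(*)$ holds again.

Applying Lemma~\ref{L2} to both graphs, we obtain
\[
\CC(P)\leq2\,(N+2N+5600\,N\log_2N)\leq C_0N\log_2N .
\]

(b) For any class of sources with the same arrival time,
\[
\Bigl|\sum c_s\Bigr|\geq\sum|c_s|-2\Bigl(\sum|c_s|-\max|c_s|\Bigr).
\]
Put $P_v=\{s:|c_s|>v\}$. The sum of the last bracket over the classes of the
$k$-th detector equals $\int_0^\infty(|P_v|-|t_k(P_v)|)\,\mathrm dv$. Therefore
\[
\sum_{k=1}^K\|R_k\mu\|\geq K\|\mu\|-2\int_0^\infty\CC(P_v)\,\mathrm dv
\geq K\|\mu\|-2C_0\log_2N\int_0^\infty|P_v|\,\mathrm dv ,
\]
and the last integral is $\|\mu\|$.

(c) Apply (b) with $N=2m$ to the difference of the two configurations.
\end{proof}

\subsection{Lower bounds}

The constructions below are elementary. The second is Cramer's rule, and the
third is the classical cube construction of discrete tomography (see
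\cite{MPS}). In the first two, several sources may share a position.

\begin{theorem}\label{T3}
Consider any array of $K\geq1$ detectors in any medium, and let $\Omega$ be
infinite.
\begin{enumerate}
\item[(a)] For $1\leq J\leq K$ there is a configuration $\mu\neq0$ with at most
$2^{J+1}$ sources such that $\sum_k\|R_k\mu\|\leq(K-J/2)\|\mu\|$.
\item[(b)] There are two different configurations with positive integer weights,
each with at most $(K+1)!/2$ sources, which have the same records.
\item[(c)] Let $M$ be the Euclidean plane, let the detectors lie on a line, and
let $\Omega$ be an open half-plane bounded by this line. Then two disjoint sets
of $2^{K-1}$ sources, with unit weights and a common moment of emission, have
the same records.
\end{enumerate}
\end{theorem}

By (a), the term $\log_2N$ in \eqref{stab} has the exact order in every medium.
By (b), identification of all configurations of at most $m$ sources always
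requires $K\geq(1-o(1))\ln m/\ln\ln m$. By (c), the order $\log m$ in
Theorem~\ref{T1}(c) cannot be lowered under $\mathscr G_2$.

\begin{proof}
(a) Take different points $S,S'\in\Omega$ and put
$h_k=\rho(S',D_k)-\rho(S,D_k)$. Let $\beta$ be the convolution of the measures
$\delta_0+\delta_{h_k}$, $k\leq J$, and let
$\mu=(\delta_S-\delta_{S'})\otimes\beta$. Then $\|\mu\|=2^{J+1}$, and $R_k\mu$
is a translate of $(\delta_0-\delta_{h_k})*\beta$. Since
$(\delta_0-\delta_{h})*(\delta_0+\delta_{h})=\delta_0-\delta_{2h}$, we have
$\|R_k\mu\|\leq2^J$ for $k\leq J$. For the other $k$ we use
$\|R_k\mu\|\leq\|\mu\|$.

(b) Take different points $S_0,\ldots,S_K\in\Omega$. The finitely supported
integer measures on $\RR$ form an integral domain under convolution. Let $j$ be
the rank of the $K\times(K+1)$ matrix $(\delta_{\rho(S_i,D_k)})$ over its field
of fractions. The signed maximal minors of a $j\times(j+1)$ submatrix of rank
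$j$, completed by zeros, give a nonzero vector $(\beta_i)$ in the kernel. It
satisfies $\sum_i\|\beta_i\|\leq(j+1)!\leq(K+1)!$. All records of
$\mu=\sum_i\delta_{S_i}\otimes\beta_i$ vanish, so in particular its total mass
is zero. Its positive and negative parts are the required configurations.

(c) Let $D_k=(x_k,0)$ and $\Omega=\{y>0\}$. In the coordinates $x$ and
$z=x^2+y^2$, the set $\Omega$ is $\{z>x^2\}$, and the squared distance to $D_k$
is $z-2x_kx+x_k^2$. This function is invariant under translation by
$v_k=\varepsilon2^{-k}(1,2x_k)$. For small $\varepsilon>0$ the $2^K$ points
$(0,1)+\sum_{k\in I}v_k$, $I\subset\{1,\ldots,K\}$, are different and lie in
$\Omega$. Divide them according to the parity of $|I|$. Adding or removing $k$
matches the two halves and preserves the distance to $D_k$.
\end{proof}

\subsection{Media of higher dimension}\label{Shigh}

\begin{theorem}\label{T4}
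For every $r\geq3$ there is a constant $C_r$ with the following property. In any
medium of dimension $r$, under $\mathscr G_1$, almost every array satisfies
\[
\CC(P)\leq C_rN(\log_2N)^{r+1}
\]
for all $N$ and all sets $P$ of $N$ sources. If $K>2C_r(\log_2(2m))^{r+1}$, such
an array distinguishes any two configurations of at most $m$ sources.
\end{theorem}

\begin{proof}
The construction of the two flexible graphs in the proof of Theorem~\ref{T1}(a)
and the deduction of (b) and (c) are valid in any dimension. Only $(*)$ is lost.
At each vertex, the functions of degree $d$ now form a space of dimension at
most $2(d+1)^{r-1}$. Indeed, for type I they come from polynomials of degree at
most $d$ on the unit sphere of $\RR^r$, and for type II from forms in $r$
variables. It suffices to show that a flexible graph with this property and with
$N\geq2$ vertices has $O_r(N(\log N)^{r+1})$ edges.

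Let $L$ be the least positive integer with $2^L>2N(L+1)^{r-1}$, and put
\[
h=2(L+1)^{r-1},\qquad \theta=2L\ln(4LNh).
\]
Then $\theta h=O_r((\log N)^{r+1})$. Suppose that there are more than
$\theta hN$ edges.

Define the rank of a set of edges at $p$ as the dimension of the space of forms
of degree $L$ restricted to their covectors at $p$. It is at most $h$. Whenever
the rank of all the edges at some vertex can be lowered by $j\geq1$ by deleting
at most $\theta j$ of them, we delete them. At most $\theta hN$ edges are
deleted in total, so some remain. In the remaining graph, if a set of edges at
$p$ falls short of full rank by $j\geq1$, then more than $\theta j$ edges at $p$
would each increase its rank. Otherwise these edges could still be deleted.

We now use random sampling in the manner of Karger \cite{Kar}. Let the edges at
$p$ appear at independent exponential times of mean one. A deficiency $j$ in
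rank decreases by one at rate at least $\theta j$, so the expected deficiency at
time $v$ is at most $he^{-\theta v}$. By that time each edge has appeared with
probability at most $v$. Assign the colors independently and uniformly to $2L$
groups. Taking $v=1/(2L)$, we see that a given group fails to have full rank at
$p$ with probability at most $he^{-\theta/(2L)}=1/(4LN)$. Hence we can fix an
assignment in which every group has full rank at every vertex.

A function of degree $d$, $1\leq d\leq L$, which vanishes on one group then
vanishes everywhere. To see this, multiply $\Phi_p$ by the $(L-d)$-th power of a
linear form which is nonzero at all the nonzero covectors at $p$. The same holds
for constant functions: by flexibility some covector is nonzero, so no group is
empty.

Start with the space $V$ of constants, and replace it $L$ times by
$X_gV+X_{g'}V$, using two new groups each time. At each step
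$\rk_gV=\rk_{g'}V=\dim V$, so by \eqref{growth} the dimension at least doubles.
We obtain a space of functions of degree $L$ whose dimension is at least
$2^L>Nh$. This is impossible.
\end{proof}

\section{Discussions}

The medium enters the proof through three facts: the first variation formula,
the absence of conjugate points inside a shortest geodesic, and the unit length
of the initial velocities. This is why $C_0$ does not depend on the metric. The
null set of exceptional arrays does depend on it. For practical use $C_0$ would
have to be reduced considerably, since bounds linear in $m$, where available,
are better for moderate $m$.

Under $\mathscr G_1$ a factor $\ln\ln m$ separates the upper and lower bounds
for exact identifiability. We do not know the true order, even for the Euclidean
plane. Theorem~\ref{T3}(a) shows that the gap cannot be closed by improving
inequality \eqref{stab}. In dimension $r\geq3$ the covectors lie on a variety of
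dimension $r-1$, and the count \eqref{budget} fails. We do not know whether
$O(\log m)$ detectors suffice in every such medium.

Theorem~\ref{T2} gives rates of convergence, with constants depending on the
true configuration. We have not derived the limit distributions. At
configurations with coinciding arrival times, or with a source on the cut locus
of a detector, they may differ from those found in \cite{CDFK2}.

\end{document}
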